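\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{cat}{Category}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{walg}{Weighted greedy algorithm}
\newtheorem*{talg}{Two-pass algorithm}

\title{\LARGE \bf Greedy Is Optimal on String Matroids:\\
The Limits of Finite-Horizon String Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a string submodular, postfix monotone function can be maximized on a string matroid. For set functions, the greedy guarantee of $1/2$ on a matroid can be raised to $1-e^{-1}$. We prove that for strings no algorithm with subexponentially many queries improves on $1/2$. More generally, on an intersection of $p$ string matroids with backward curvature $\sigma$, the best possible performance bound is exactly $(p+1-\sigma)/(p(p+1))$, and a weighted greedy algorithm attains it. String matroids that arise from set matroids behave in a third way: there $1/2$ can be beaten, but $1-e^{-1}$ cannot be reached. We close with an application to sensor coverage.
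\end{abstract}

\section{INTRODUCTION}
Many problems in control and scheduling ask for an ordered list of actions, and the order affects both the reward and what is allowed. When the reward has diminishing returns, such problems are modeled by string submodular functions on string matroids \cite{zhang}. They are usually too large to solve exactly, and the greedy algorithm is used instead.

For set functions, the place of the greedy algorithm is well understood. It guarantees $1-e^{-1}$ of the optimum on a uniform matroid \cite{nwf}, $1/2$ on a general matroid, and $1/(p+1)$ on an intersection of $p$ matroids \cite{fnw}. Only the first of these is optimal. Later algorithms raised the second to $1-e^{-1}$ \cite{ccpv} and the third to nearly $1/p$ for $p\ge2$ \cite{lsv}.

The first two greedy guarantees have been carried over to strings \cite{streeter,alaei,zhang}. Van Over, Li, Chong and Pezeshki \cite{vanover,vanover2} supplemented them with a computable upper bound $B$ on the optimal value, which certifies the greedy string on a given instance. These works leave a basic question unanswered. Can another algorithm, or another computable bound, do better on string matroids, as happened for sets?

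We answer this question for string submodular functions that are postfix monotone. Our contributions are the following:
\begin{itemize}
\item We prove that $1/2$ is optimal on string matroids. This holds even when the only constraint is that certain actions must occur in the first half of the horizon. The same limit applies to every computable bound $B$.
\item We find the optimal performance bound for every number $p$ of string matroids and every backward curvature $\sigma\in[0,1]$. It is
\[
\beta(p,\sigma)=\frac{p+1-\sigma}{p(p+1)} .
\]
Thus $1/(p+1)$ is optimal when $\sigma=1$, and the bound $1/(1+\sigma)$ from \cite{zhang} improves to $1-\sigma/2$.
\item For string matroids arising from set matroids, we place the optimal bound strictly between $1/2$ and $1-e^{-1}$. So the two classes treated in \cite{vanover}, the uniform one and this one, have different thresholds, and general string matroids have a third.
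\end{itemize}

Section II fixes the model and proves two basic lemmas. Section III reviews earlier results and the ideas we borrow. Section IV contains our theorems, and Section V applies them to sensor coverage.

\section{Mathematical Preliminaries}
\subsection{Problem Setup}
Let $\mathcal A$ be a set of $n$ \textbf{actions}, and let $\mathcal A^*$ be the set of finite strings over $\mathcal A$, with repetition allowed. We write $|A|$ for length and $A\cdot C$ for concatenation. For $A=(a_1,a_2,\dots)$, the prefix of length $\min(i,|A|)$ is $A_i$. A \textbf{subsequence} of $A$ is obtained by deleting any of its components. Sums over $a\in A$ count multiplicity.

Let $f:\mathcal A^*\to\mathbb R$ satisfy $f(\emptyset)=0$. The \textbf{gain} of $a$ at $A$ is $\rho_a(A)=f(A\cdot a)-f(A)$. We call $f$ \textbf{string submodular} if
\[
\rho_a(A)\ge\rho_a(A\cdot C)\ge0\quad\text{for all }a,A,C.
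\]
The first inequality is the \textit{diminishing returns} property.

Given a finite set $X\subset\mathcal A^*$ of feasible strings, let $O$ maximize $f$ on $X$. An action $a$ is \textbf{feasible at} $A$ if $A\cdot a\in X$. The \textbf{greedy algorithm} repeatedly appends a feasible action of largest gain until none is feasible.

An algorithm may be randomized. It may query $f$ at any string and test any string for membership in each constraint. It has \textbf{performance bound} $\beta$ if on every instance it returns a feasible string of expected value at least $\beta f(O)$.

\subsection{Finite Rank String Matroid}
\begin{definition}[\cite{zhang}]
A nonempty finite set $X\subset\mathcal A^*$ is a \textbf{string matroid} if
\begin{enumerate}
\item every subsequence of a string in $X$ lies in $X$;
\item whenever $A,C\in X$ and $|A|<|C|$, some component of $C$ is feasible at $A$.
\end{enumerate}
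Its \textbf{rank} $K$ is the greatest length of a string in $X$.
\end{definition}

The \textbf{uniform} string matroid consists of all strings of length at most $K$. For an example in which order matters, give each action a deadline $d(a)$ and require $i\le d(a_i)$ for all $i$. The last component of $C$ then satisfies the second axiom.

The next lemma is the charging argument of \cite{fnw,zhang}.

\begin{lemma}\label{lem:charge}
Let $X$ be an intersection of $p$ string matroids, and let $G\in X$ be a string at which no action is feasible. Each component $o$ of $O$ can be charged to an index $i\in\{1,\dots,|G|\}$ such that $o$ is feasible at $G_{i-1}$, with no index charged more than $p$ times.
\end{lemma}
\begin{proof}
Fix one of the string matroids. The components of $O$ that it rejects after $G_i$ form a subsequence of $O$, so by the two axioms there are at most $i$ of them. Hence at most $pi$ components are infeasible at $G_i$ in $X$. Let $j(o)\le|G|$ be the least $i$ for which $o$ is infeasible at $G_i$, and sort the components by increasing $j(o)$. The $r$th has $j(o)\ge\lceil r/p\rceil$, and we charge it to $\lceil r/p\rceil$.
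\end{proof}

\subsection{String Matroid Arising from Set Matroid}
All orderings of the independent sets of a set matroid form a string matroid, which is said to \textbf{arise} from it \cite{vanover}. If every set is independent we obtain the \textbf{free} string matroid, where the task is simply to order the actions.

We use Brualdi's theorem \cite{brualdi}: for any bases $Y,Z$ of a set matroid there is a bijection $\phi:Y\to Z$, equal to the identity on $Y\cap Z$, such that $(Y\setminus\{y\})\cup\{\phi(y)\}$ is a basis for every $y\in Y$.

\subsection{Assumptions for the Main Results}
Every objective below satisfies the following two conditions.

\begin{ass}
$f$ is string submodular.
\end{ass}
\begin{ass}
For a given $\sigma\in[0,1]$ and all $a$ and $A$,
\[
f(a\cdot A)\ge f(A)+(1-\sigma)f(a).
\]
\end{ass}
Assumption 2 says that the \textit{total backward curvature} \cite{zhang} is at most $\sigma$. For $\sigma=1$ it is \textit{postfix monotonicity}, the condition under which the guarantees $1-e^{-1}$ and $1/2$ are known for strings \cite{streeter,zhang}.

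\begin{remark}
The model of \cite{vanover} is broader. It omits Assumption 2 and asks only that $X$ be closed under prefixes. Our impossibility results therefore hold in that model too.
\end{remark}

\begin{lemma}\label{lem:basic}
Let $L(A)=(1-\sigma)\sum_{a\in A}f(a)\ge0$. Then $L(O)\ge(1-\sigma)f(O)$, and every string $A$ satisfies
\[
f(O)+L(A)\le f(A)+\sum_{o\in O}\rho_o(A).
\]
\end{lemma}
\begin{proof}
Repeated use of Assumption 2 shows that the left side is at most $f(A\cdot O)$. By diminishing returns, the right side is at least $f(A\cdot O)$. The case $A=\emptyset$ gives the first claim.
\end{proof}

\section{Previous Work}
We sort the related results into three categories.

\begin{cat}\textbf{Set Functions}\end{cat}
On one matroid, $1-e^{-1}$ is attainable \cite{ccpv} and optimal \cite{nw}. With total curvature $c$, the greedy algorithm guarantees $1/(1+c)$ \cite{cc}, and the optimal bound is $1-c/e$ \cite{svw}. On $p\ge2$ matroids, local search gives $1/(p+\varepsilon)$ \cite{lsv}, and Feldman and Ward recently improved on the greedy algorithm by a constant factor \cite{fw}. An additive function can be maximized exactly on two matroids \cite{edmonds}. Theorem~\ref{thm:hard} shows that none of these improvements over the greedy algorithm carries over to string matroids.

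\begin{cat}\textbf{String Functions}\end{cat}
The guarantee $1-e^{-1}$ on uniform string matroids is due to Streeter and Golovin \cite{streeter} and to Alaei \textit{et al.} \cite{alaei}. The latter require monotonicity and diminishing returns with respect to all subsequences. Zhang \textit{et al.} \cite{zhang} introduced string matroids and proved the greedy guarantee $1/(1+\sigma(O))$. Here $\sigma(O)\le\sigma$ is a curvature that depends on the unknown optimum. The bounds of \cite{vanover,vanover2} are computable and dominate the greedy curvature bound of \cite{cc}. We know of no earlier impossibility result in this model beyond those inherited from sets.

\begin{cat}\textbf{Related Barriers and Techniques}\end{cat}
The closest negative results are two other barriers at $1/2$. One concerns online welfare maximization \cite{kpv}, where future items are unseen. The other concerns set functions that are submodular along one fixed order \cite{udwani}. Our problem is offline, and our assumptions hold on all strings.

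Hiding a solution behind a threshold goes back to \cite{nw}, and converting such a construction to computational hardness by list decoding is due to \cite{dv}. Giving the additive part of an objective its own weight follows \cite{svw,net}. For set functions, random choices of the next slot were used to beat $1/2$ in \cite{kmz,bfg}, and our differential inequality \eqref{eq:ode} is familiar from that literature. Those analyses use the fact that order does not affect the value. Lemma~\ref{lem:probe} takes the place of that fact here.

\section{Main Results}
\subsection{A Weighted Greedy Algorithm}
\begin{walg}
Starting from $G=\emptyset$, append a feasible action that maximizes the score
\[
p\,\rho_a(G)+(1-\sigma)f(a),
\]
until no action is feasible. For $\sigma=1$ this is the ordinary greedy algorithm.
\end{walg}

\begin{theorem}\label{thm:greedy}
On an intersection of $p$ string matroids, the weighted greedy algorithm has performance bound $\beta(p,\sigma)$.
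\end{theorem}
\begin{proof}
Scores are nonnegative and do not increase as $G$ grows. The scores of the chosen actions add up to $pf(G)+L(G)$. Lemma~\ref{lem:charge} therefore gives
\[
p\sum_{o\in O}\rho_o(G)+L(O)\le p\bigl(pf(G)+L(G)\bigr).
\]
By Lemma~\ref{lem:basic}, the sum on the left is at least $f(O)+L(G)-f(G)$. The terms $pL(G)$ cancel, leaving
\[
p(p+1)f(G)\ge pf(O)+L(O)\ge(p+1-\sigma)f(O).\qedhere
\]
\end{proof}

\subsection{No Algorithm Does Better}
Fix $p\ge1$, $\sigma\in[0,1]$ and $\varepsilon\in(0,1)$, and write $\beta=\beta(p,\sigma)$. For a large integer $\tau$, put
\[
m=\lceil4/\varepsilon\rceil\tau,\qquad k=pm,\qquad K=(p+1)k.
\]
Then $K/p=k+m$, and $K/\tau$ is a constant no smaller than $8/\varepsilon$.

The \textbf{early} actions are the pairs $(i,u)$ with $1\le i\le pk$ and $1\le u\le q$, where $q$ is chosen later. Those with $(j-1)k<i\le jk$ form the group $E_j$. There are also $p$ \textbf{late} actions $z_1,\dots,z_p$.

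A \textbf{key} is a set of early actions that contains exactly one pair $(i,u)$ for each $i$. Fix a family $\mathcal H$ of keys. Let $h(A)$ be the largest number of distinct actions that $A$ shares with one key in $\mathcal H$, with $h=0$ if $\mathcal H=\emptyset$. The \textbf{clock} of $A$ is
\[
\lambda(A)=|A|-\max\{h(A)-\tau,0\}.
\]
The clock equals the length unless $A$ contains more than $\tau$ actions of a key. We use the following property.

\smallskip
\noindent($*$) \textit{Inserting an action anywhere in a string raises its clock by $0$ or $1$. A late action raises it by exactly $1$.}
\smallskip

The constraints and the objective will both measure time by this clock.

\begin{definition}\label{def:hard}
For $j=1,\dots,p$, let $d_j(a)=k$ for $a\in E_j$, let $d_j(z_j)=k+m$, and let $d_j(a)=K$ otherwise. Let $X_j$ consist of the strings $A$ such that
\begin{enumerate}
\item $\lambda(A_{i-1})<d_j(a_i)$ for every position $i$;
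\item for every integer $y\ge0$, at most $y$ positions have $d_j(a_i)\le y$.
\end{enumerate}
Position $i$ of a string $A$ \textbf{scores} if $a_i$ is early or $\lambda(A_{i-1})<k$. Let $g(A)$ count the scoring positions, and set
\[
f(A)=\sigma g(A)+(1-\sigma)|A|,\qquad X=X_1\cap\dots\cap X_p.
\]
\end{definition}

\begin{lemma}\label{lem:valid}
Each $X_j$ is a string matroid, and $f$ satisfies Assumptions 1 and 2. In fact, inserting an action anywhere in a string raises its value by at least $1-\sigma$ and raises none of the gains at that string.
\end{lemma}
\begin{proof}
Condition 2 bounds lengths by $K$. Deleting components preserves condition 2, and by ($*$) it preserves condition 1. Now let $A,C\in X_j$ with $|A|<|C|$, and let $a$ be a component of $C$ with the largest $d_j(a)$. Condition 2 for $C$ gives $d_j(a)\ge|C|>|A|$. Then $A\cdot a$ satisfies condition 1 because $\lambda(A)\le|A|$. It satisfies condition 2 because $a$ is counted only when $y\ge|A|+1$.

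For $g$, the gain of an early action is always $1$. The gain of a late action at $A$ is $1$ if $\lambda(A)<k$ and $0$ otherwise. By ($*$), an insertion into $A$ raises none of these gains.

Next we show that an insertion cannot lower $g$. By ($*$), a position can stop scoring only if it follows the insertion, holds a late action, and was reached with clock exactly $k-1$. There is at most one such position, since each late action advances the clock. If there is one, the inserted action is reached with clock at most $k-1$, so it scores and makes up the loss.

The claims about $f$ follow, since $f(a)=1$ for every $a$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\mathcal H=\emptyset$, then $f(O)\le\beta K$. Otherwise $f(O)\ge K-\tau\ge(1-\varepsilon/8)K$.
\end{lemma}
\begin{proof}
If $\mathcal H=\emptyset$, the clock is the length. A feasible string then has length at most $K/p$ and has early actions only in its first $k$ positions. No later position scores, so its value is at most $\sigma k+(1-\sigma)K/p=\beta K$.

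Otherwise, list the $pk$ actions of a key, followed by $m$ copies of each $z_j$. This string has length $K$. It satisfies condition 2 for each $j$, since it contains $k$ actions of $E_j$ and $m$ copies of $z_j$. Its early actions are reached with clock at most $\tau<k$. Its late actions are reached with clocks $\tau,\dots,\tau+k-1$, all less than $k+m$. So the string is feasible, and all but $\tau$ of its positions score.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $p\ge1$, $\sigma\in[0,1]$ and $\varepsilon\in(0,1)$, and consider intersections of $p$ string matroids.
\begin{enumerate}
\item[(a)] An algorithm with performance bound $\beta(p,\sigma)+\varepsilon$ needs $2^{\Omega(n)}$ queries. So does an algorithm that outputs, with probability at least $2/3$, a number $B$ such that
\[
f(O)\le B\le f(O)/(\beta(p,\sigma)+\varepsilon).
\]
\item[(b)] For $p=1$, part (a) holds even if the constraint is known and only confines the early actions to the first half of the horizon.
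\item[(c)] If $\sigma$ is rational and the objective and constraints are given by polynomial-time programs, then attaining $\beta(p,\sigma)+\varepsilon$ is NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $q=6K/\tau$. This is a constant, so $n=\Theta(\tau)$. We compare the \textit{empty} instance, with $\mathcal H=\emptyset$, to the \textit{planted} instance, in which $\mathcal H$ consists of one uniformly random key.

Call $A$ \textit{quiet} if $h(A_K)\le\tau$ in the planted instance. Its prefixes of length at most $K$ then have clock equal to their length, and its longer prefixes have clock at least $K$. So the two instances agree on the value of $A$ and on its membership in each $X_j$. A fixed string fails to be quiet with probability at most
\[
\binom K\tau q^{-\tau}\le\Bigl(\frac{eK}{\tau q}\Bigr)^\tau\le2^{-\tau}.
\]

Suppose an algorithm makes at most $2^{\tau/2}$ queries. On the empty instance, its queries and its output are independent of the key. With probability $1-o(1)$ all of these strings are quiet. In that event the algorithm behaves identically on the planted instance, and its output has value at most $\beta K$.

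Feasible strings have value at most $K$. Hence for some key the expected value of the output is at most $(\beta+o(1))K$. By Lemma~\ref{lem:gap}, every planted instance has
\begin{equation}\label{eq:sep}
(\beta+\varepsilon)f(O)\ge(\beta+3\varepsilon/4)K,
\end{equation}
which proves the first claim. By \eqref{eq:sep}, no number $B$ is correct for both instances, which proves the second.

(b) Let $p=1$. The constraint of the empty instance is the stated one, and it admits the string built in Lemma~\ref{lem:gap}. The proof of (a) thus applies with this constraint in both instances.

(c) Take a Boolean formula in $\nu$ variables. Since $K/\tau$ is a constant integer, we can choose $\tau=O(\nu)$ with $\tau^2=4\nu K$. Let $q$ be a prime with $pk<q\le2pk$, and view the early actions as points of $\mathbb F_q^2$. Read an assignment as the coefficient list of a polynomial $w$ of degree less than $\nu$. Let $\mathcal H$ contain the key $\{(i,w(i)):1\le i\le pk\}$ for each satisfying assignment.

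The Guruswami--Sudan algorithm \cite{gs} takes at most $K$ distinct points of $\mathbb F_q^2$. In time polynomial in $K$ and $q$, it lists all polynomials of degree at most $\nu$ that pass through more than $\sqrt{\nu K}$ of them. Testing the listed polynomials against the formula yields $\max\{h(A),\tau\}$, and hence $\lambda(A)$, whenever $|A|\le K$. Longer strings are infeasible and have clock at least $K-pk=k$.

So $f$ and each $X_j$ can be evaluated in polynomial time. By Lemma~\ref{lem:gap} and \eqref{eq:sep}, a string of value at least $(\beta+\varepsilon)f(O)$ has value above $\beta K$ exactly when the formula is satisfiable.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:valid}, Theorem~\ref{thm:hard} holds even in the narrower class of \cite{alaei}. The case $p=2$, $\sigma=0$ is also notable. It says that the longest common string of two string matroids cannot be approximated beyond $1/2$, although the corresponding set problem is solvable exactly.
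\end{remark}

\subsection{Beating the Greedy Algorithm on Set Matroids}
From now on $\sigma=1$ and $X$ arises from a set matroid of rank $K$. We may assume that $O$ is an ordered basis. In this subsection we scale $f$ so that $f(O)=1$.

The usual greedy analysis applies postfix monotonicity only to strings that end in $O$. We apply it to random continuations as well.

\begin{lemma}\label{lem:probe}
For all strings $A,D$, every $J\subset O$ and every $c>0$,
\begin{multline*}
f(A\cdot D)+c\sum_{o\in J}\rho_o(A\cdot D)\\
\ge e^{-c}f(D)+(1-e^{-c})\Bigl(1-\sum_{o\in O\setminus J}\rho_o(D)\Bigr).
\end{multline*}
\end{lemma}
\begin{proof}
Let copies of each $o\in J$ arrive according to independent Poisson processes of rate $1$. Let $C_u$ list the arrivals up to time $u$, and put $\varphi(u)=\E f(D\cdot C_u)$. Lemma~\ref{lem:basic} and diminishing returns give
\[
\varphi'(u)=\E\sum_{o\in J}\rho_o(D\cdot C_u)\ge1-\varphi(u)-\sum_{o\in O\setminus J}\rho_o(D).
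\]
Integrating shows that $\varphi(c)$ is at least the right side of the claim. By postfix monotonicity, $\varphi(c)\le\E f(A\cdot D\cdot C_c)$. By diminishing returns, this is at most the left side.
\end{proof}

We also use the following fact about absolutely continuous functions $H$ with $H(0)=0$:
\begin{equation}\label{eq:ode}
(1-t)H'\ge1-2H\ \Longrightarrow\ H(t)\ge t-t^2/2 .
\end{equation}
It holds because $(1-2H(t))/(1-t)^2$ is then nonincreasing. The free string matroid shows the idea in its simplest form.

\begin{proposition}\label{prop:free}
On the free string matroid, a uniformly random order has performance bound $0.505$.
\end{proposition}
\begin{proof}
Give the actions independent uniform times in $[0,1]$. Let $G_t$ list, in order of time, those with time at most $t$, and put $U(t)=\E f(G_t)$. Write $G_t^{-a}$ for $G_t$ with $a$ removed. Then $U'(t)=\sum_a\E\rho_a(G_t^{-a})$ is nonincreasing, so $U$ is concave.

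At $G_t$, the unused actions have expected total gain $(1-t)U'(t)$, and the used ones have total gain at most $f(G_t)$. Lemma~\ref{lem:basic} and \eqref{eq:ode} give $U(t)\ge t-t^2/2$.

Let $D=G_{0.8}$, let $J$ be its set of actions, and let $A$ list the other actions in order of time. Then $A\cdot D$ is a uniformly random order, $\E f(A)=U(0.2)$, and $\sum_{o\in J}\rho_o(A\cdot D)\le f(A\cdot D)-f(A)$. Lemma~\ref{lem:probe} with $c=1/3$ yields
\begin{multline*}
\tfrac43U(1)\ge\tfrac13U(0.2)+1-e^{-c}\\
+e^{-c}\bigl[U(0.8)-0.2(e^c-1)U'(0.8)\bigr].
\end{multline*}
By concavity, the bracket is at least $U(1-0.2e^c)\ge0.461$. Hence $\frac43U(1)\ge0.06+0.2834+0.3303$, so $U(1)>0.505$.
\end{proof}

On a general matroid we must also choose the actions. We want a string that performs well both alone and after a short prefix $A$. Our algorithm reserves $A$ at random inside a basis and builds the string without looking at which part was reserved.

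\begin{talg}
Let $s=0.025$, $b=1-s$ and $\mu=4\cdot10^{-5}$.

\textit{First pass.} Let $C[s]$ keep each component of $C$ independently with probability $s$. Run the greedy algorithm on $\bar f(C)=\E f(C[s])$ to obtain an ordered basis $Y=(y_1,\dots,y_K)$.

\textit{Second pass.} Draw independent uniform times $T_1,\dots,T_K$ in $[0,1]$. Call $y_i$ \textit{pending} at time $t$ if $T_i>t$. Let $A$ be the subsequence of $Y$ that is pending at time $b$.

Start with $G=\emptyset$ and visit the times in increasing order. At $t=T_i$, call an action \textit{eligible} if it completes $G$ and the pending actions to a basis. The action $y_i$ is always eligible. Append to $G$ an eligible action that maximizes
\[
w(a)=\rho_a(G)+\mu\,\mathbf 1_{\{t\le b\}}\,\E[\rho_a(A\cdot G)\mid\mathcal F_t].
\]
Here $\mathcal F_t$ is the history up to time $t$. Given $\mathcal F_t$ with $t\le b$, each pending action lies in $A$ independently with probability $s/(1-t)$.

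Let $G_t$ be the string built by time $t$. Return the better of the two ordered bases $A\cdot G_b$ and $G_1$.
\end{talg}

The expectations are estimated from fresh samples at each step. All sampled gains lie in $[0,1]$. Put $\xi=10^{-10}$. By Hoeffding's inequality, $O(K^2\xi^{-2}\log(2n))$ samples ensure that each choice falls short of the true maximum by at most $\xi/K$ in conditional expectation. The algorithm thus runs in polynomial time, and it evaluates $f$ only on feasible strings.

\begin{theorem}\label{thm:beat}
On every string matroid arising from a set matroid, the two-pass algorithm has performance bound $\gamma=1/2+10^{-8}$.
\end{theorem}
\begin{proof}
Put $U(t)=\E f(G_t)$ and, for $t\le b$, $V(t)=\E f(A\cdot G_t)$. Both functions are nondecreasing. Suppose for a contradiction that $U(1)\le\gamma$ and $V(b)\le\gamma$.

(a) \textit{The first pass.} The gain of $a$ at $C$ for $\bar f$ is $s\,\E\rho_a(C[s])$, so $\bar f$ is string submodular. Given $Y$, the string $A$ is distributed as $Y[s]$. Lemmas~\ref{lem:charge} and~\ref{lem:basic} give
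\[
V(0)+\xi\ge s\,\E\sum_{o\in O}\rho_o(A)\ge s(1-V(0)).
\]
Hence $V(0)\ge1/41-\xi\ge v:=0.02439$.

(b) \textit{Tracking the optimum.} We maintain a set $O_t\subset O$, starting from $O_0=O$, that is disjoint from $G_t$ and completes it to a basis. Suppose $a$ is appended to $G$ while the current set is $O'$. Let $S$ be the span of $G$ and the pending actions. The eligible actions are exactly those outside $S$.

The minimal subset of the basis $G\cup O'$ that spans $a$ cannot lie in $S$. It therefore contains an eligible $o\in O'$. We delete this $o$, breaking ties by a fixed rule. Exchanging $o$ for $a$ preserves the basis. Define
\begin{align*}
P(t)&=\E\textstyle\sum_{o\in O\setminus O_t}\rho_o(G_t),\\
Q(t)&=\E\textstyle\sum_{o\in O\setminus O_t}\rho_o(A\cdot G_t),\\
F(t)&=\E\textstyle\sum_{o\in O_t}\rho_o(G_t).
\end{align*}
Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:cover}
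U(t)+P(t)+F(t)\ge1 .
\end{equation}

(c) \textit{Comparison with the deleted actions.} For $t\le b$ let
\[
H(t)=U(t)+\mu\bigl(V(t)-V(0)\bigr)+\xi t.
\]
By the tower property, $H(t)-\xi t$ is the expected sum of the weights $w(a)$ chosen up to time $t$. The expected number of these steps is $Kt$. Each deleted action was eligible, so the expected sum of the weights $w(o)$ of the actions deleted by time $t$ is at most $H(t)$. Gains only decrease afterwards, so $P(t)\le H(t)$.

The same comparison over the entire pass gives, for $t\le b$,
\[
P(1)+\mu Q(t)\le U(1)+\mu\bigl(V(b)-V(0)\bigr)+\xi .
\]
Since $F(1)=0$, \eqref{eq:cover} gives $P(1)\ge1-\gamma$. Therefore
\begin{equation}\label{eq:Q}
Q(t)\le\gamma-v+\frac{2\gamma-1+\xi}{\mu}<0.476113 .
\end{equation}

(d) \textit{Comparison with the remaining actions.} At time $t<b$, each pending action is replaced at rate $1/(1-t)$. Brualdi's theorem matches the pending actions with $O_t$ so that the partner of $y_i$ is eligible if $y_i$ is replaced next. Also $w(o)\ge\rho_o(G)$, and $K(1-t)$ actions are pending in expectation. It follows that $H'(t)\ge F(t)/(1-t)$ almost everywhere.

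By \eqref{eq:cover} and (c), $F\ge1-2H$. So \eqref{eq:ode} gives $H(0.97)\ge0.49955$. On $[0,b]$ we also have
\[
0\le H-U\le\mu(\gamma-v)+\xi<1.91\cdot10^{-5}.
\]
Consequently
\[
\int_{0.97}^{b}\frac{F(t)}{1-t}\,dt\le H(b)-H(0.97)<0.00047 .
\]
The integral of $1/(1-t)$ over this interval is $\ln1.2>0.1823$. Hence some $t\in[0.97,b]$ satisfies
\begin{equation}\label{eq:time}
F(t)\le0.00258,\qquad U(t)\ge0.49953 .
\end{equation}

(e) \textit{The contradiction.} At this $t$, apply Lemma~\ref{lem:probe} with $D=G_t$, $J=O\setminus O_t$ and $c=0.04$. Taking expectations,
\[
V(t)+cQ(t)\ge e^{-c}U(t)+(1-e^{-c})(1-F(t)).
\]
By \eqref{eq:Q}, the left side is less than $0.519045$. By \eqref{eq:time} and $1-e^{-c}>0.0392$, the right side is at least
\[
0.49953+0.0392\cdot0.49789>0.519047 .\qedhere
\]
\end{proof}

\subsection{A Barrier Below $1-e^{-1}$ on Set Matroids}
Let $\mathcal A=\{1,\dots,K\}$ with $K$ large. We build an objective that shifts gain toward actions already used, which a feasible string cannot use again. For a string $A$ of length $l$, let $\psi_a(A)$ be the largest of $0$ and the numbers
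\[
\frac{\min\{i-1,\ l-i,\ K-l\}}{5K}\qquad\text{with }a_i=a .
\]
Define the weights
\[
\pi_a(A)=1+\psi_a(A)-\frac1K\sum_{c\in\mathcal A}\psi_c(A).
\]
Since $0\le\psi_a\le1/15$, the weights lie in $[14/15,16/15]$. They sum to $K$, and they all equal $1$ if $l=0$ or $l\ge K$. Adding an action at either end of $A$ changes each $\psi_a$ by at most $1/(5K)$.

\begin{definition}
Fix a \textbf{password} $W$, which is a string of $\tau=\lfloor K/2000\rfloor$ distinct actions. Call $a$ \textbf{frozen} at $A$ if $A=D\cdot C$, where $D$ ends in $W$ and $W\cdot C\cdot a$ has no repeated action. Define $f_W=1-R$ recursively by $R(\emptyset)=1$, $r_a(A)=R(A)\pi_a(A)/K$ and
\[
\rho_a(A)=\begin{cases}r_a(D)&\text{if $a$ is frozen at $A=D\cdot C$,}\\ r_a(A)&\text{otherwise.}\end{cases}
\]
Define $f_0$ in the same way, with no action ever frozen.
\end{definition}
The decomposition $A=D\cdot C$ is unique, because the copy of $W$ must begin at the last occurrence in $A$ of its first action.

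\begin{lemma}\label{lem:password}
The functions $f_W$ and $f_0$ are string submodular and postfix monotone.
\end{lemma}
\begin{proof}
We treat $f_W$; the proof for $f_0$ is the same without frozen actions. The frozen positions of a string form runs, each directly after a copy of $W$. Cut the string into \textit{pieces}, namely the maximal runs and the remaining single positions. A piece $C$ that follows the prefix $D$ multiplies $R$ by
\[
\Phi(D,C)=1-\frac1K\sum_{c\in C}\pi_c(D)\ge\frac{14}{15}\cdot\frac{K-|C|}{K}>0 .
\]
Hence $R$ and all gains are positive.

(a) \textit{Diminishing returns.} We first show by induction that every $r_a$ is nonincreasing along any string. If this holds up to $A$, then $\rho_c(A)\ge r_c(A)$ for every $c$. Thus
\begin{align*}
R(A\cdot c)&\le\Bigl(1-\frac{14}{15K}\Bigr)R(A),\\
\pi_a(A\cdot c)&\le\pi_a(A)+\frac2{5K}\le\Bigl(1+\frac3{7K}\Bigr)\pi_a(A),
\end{align*}
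and so $r_a(A\cdot c)\le r_a(A)$.

Now consider $\rho_a(A\cdot c)$. Either it equals $r_a(A\cdot c)$, which is at most $r_a(A)\le\rho_a(A)$, or $a$ is frozen at both $A$ and $A\cdot c$ with the same $D$. In the second case the two gains are equal.

(b) \textit{Postfix monotonicity.} We show that $R(a\cdot A)\le R(A)$. The pieces of $a\cdot A$ are $a$ and the pieces of $A$, with one possible exception. If $a\cdot A$ begins with $W$, a new run may replace some single positions. Since $\rho_c\ge r_c$, treating those positions as single pieces can only increase the product. Therefore
\[
R(a\cdot A)\le\Bigl(1-\frac1K\Bigr)\prod\Phi(a\cdot D,C),
\]
where the product runs over the pieces $C$ of $A$ and their preceding prefixes $D$.

For one piece, put $\delta_c=\psi_c(a\cdot D)-\psi_c(D)$. Then
\begin{align*}
\Phi(a\cdot D,C)-\Phi(D,C)&=\frac1{K^2}\sum_{c\in C}\sum_{c'\notin C}(\delta_{c'}-\delta_c)\\
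&\le\frac{2|C|(K-|C|)}{5K^3}\\
&\le\frac{3|C|}{7K^2}\,\Phi(D,C).
\end{align*}
The difference is zero when $|D|\ge K$. The other pieces have total length at most $2K$. Hence
\[
R(a\cdot A)\le(1-1/K)\,e^{6/(7K)}R(A)\le R(A).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:barrier}
On the free string matroid of large rank $K$, no algorithm whose queries have total length at most $2^K$ has performance bound $0.629<1-e^{-1}$.
\end{theorem}
\begin{proof}
Take any order of the actions that begins with $W$. All its later positions form one run, so $R\le16\tau/(15K)$. Thus $f_W(O)\ge0.999$.

Now evaluate $f_0$ on any order $A$ of the actions. The action in position $l+1$ is new, so its weight at $A_l$ is $1-\frac1K\sum_c\psi_c(A_l)$. As $K\to\infty$, a Riemann sum gives
\begin{align*}
-\ln R(A)&\to1-\frac15\iint\limits_{0<x<t<1}\min\{x,t-x,1-t\}\,dx\,dt\\
&=1-\frac15\cdot\frac1{18}=\frac{89}{90}.
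\end{align*}
Since $1-e^{-89/90}<0.6281$, every feasible string has $f_0\le0.6281$ for large $K$.

The functions $f_W$ and $f_0$ agree on strings that do not contain $W$ as a contiguous block. Choose $W$ uniformly at random and run the algorithm on $f_0$. The probability that $W$ occurs in a query or in the output is at most $(2^K+K)/\tau!=o(1)$. Otherwise the algorithm behaves identically on $f_W$. As $f_W\le1$, for some $W$ its expected value is at most $0.6281+o(1)$, which is less than $0.629\cdot0.999$.
\end{proof}

\section{Application}
We consider the sensor coverage problem of \cite{vanover} with sensors of limited capacity. There is a finite set of targets, and sensors are deployed one at a time. A sensor at site $a$ detects each target $x$ independently with a probability that depends on $x$ and $a$. It then locks onto the $c$ nearest detected targets that are still free, or onto all of them if there are fewer. Ties follow a fixed order.

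Let $N(A)$ be the expected number of locked targets after the deployment $A$. With unlimited capacity, $N$ is the coverage objective of \cite{vanover} with unit event mass. With limited capacity it depends on the order.

The function $N$ is string submodular, because the set of free targets only shrinks. To see that it is postfix monotone, apply the same sensor, with the same detections, to free sets $S'\subset S$. A target of $S'$ that is taken from $S$ has fewer than $c$ detected targets ahead of it in $S$, and hence in $S'$. It is therefore taken from $S'$ as well. So the inclusion persists, and an extra sensor at the start never reduces the number of locked targets.

If the chosen sites must be independent in a set matroid, for example because of regional quotas, Theorem~\ref{thm:beat} gives a guarantee above $1/2$. Suppose instead that each site can be reached only until a deadline, and that each sensor also collects local data worth at least $\kappa N(a)$. The total reward then satisfies Assumption 2 with $\sigma=1/(1+\kappa)$. For $\kappa=1$, Theorem~\ref{thm:greedy} guarantees $3/4$, whereas $1/(1+\sigma)=2/3$.

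This model also illustrates the mechanism behind Theorem~\ref{thm:hard}. Take $c=1$ and two targets. One site has deadline $2$ and sees only the first target. Two sites have deadline $1$, and each sees a different target. These two sites are equally valuable alone, but only one leaves anything for the later sensor. Definition~\ref{def:hard} hides that distinction from every efficient algorithm. We do not claim that the particular objective $N$ is equally hard.

\section{Conclusions and Future Work}
The optimal performance bound on $p$ string matroids with backward curvature $\sigma$ is $(p+1-\sigma)/(p(p+1))$. In particular, for postfix monotone objectives the ordinary greedy algorithm is optimal, and no efficiently computable bound on the optimum has a better worst-case guarantee.

For string matroids arising from set matroids, we showed that the optimal bound lies between $1/2+10^{-8}$ and $0.629$, and that it is at least $0.505$ in the free case. We did not optimize these constants, and the exact value for this class remains open. It would also be interesting to know whether the free string matroid is the hardest member of the class.

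\begin{thebibliography}{99}
\bibitem{zhang} Z. Zhang, E. K. P. Chong, A. Pezeshki, and W. Moran, ``String submodular functions with curvature constraints,'' \textit{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions I,'' \textit{Math. Program.}, vol. 14, 1978.
\bibitem{fnw} M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, ``An analysis of approximations for maximizing submodular set functions II,'' \textit{Math. Program. Study}, vol. 8, 1978.
\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \textit{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{lsv} J. Lee, M. Sviridenko, and J. Vondr\'ak, ``Submodular maximization over multiple matroids via generalized exchange properties,'' \textit{Math. Oper. Res.}, vol. 35, 2010.
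\bibitem{streeter} M. Streeter and D. Golovin, ``An online algorithm for maximizing submodular functions,'' in \textit{Proc. NIPS}, 2008.
\bibitem{alaei} S. Alaei, A. Makhdoumi, and A. Malekian, ``Maximizing sequence-submodular functions and its application to online advertising,'' arXiv:1009.4153.
\bibitem{vanover} B. Van Over, B. Li, E. K. P. Chong, and A. Pezeshki, ``An improved greedy curvature bound in finite-horizon string optimization with application to a sensor coverage problem,'' arXiv:2308.15758, 2023.
\bibitem{vanover2} B. Van Over, B. Li, E. K. P. Chong, and A. Pezeshki, ``A performance bound for the greedy algorithm in a generalized class of string optimization problems,'' arXiv:2409.05020, 2024.
\bibitem{brualdi} R. A. Brualdi, ``Comments on bases in dependence structures,'' \textit{Bull. Austral. Math. Soc.}, vol. 1, 1969.
\bibitem{nw} G. L. Nemhauser and L. A. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' \textit{Math. Oper. Res.}, vol. 3, 1978.
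\bibitem{cc} M. Conforti and G. Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' \textit{Discrete Appl. Math.}, vol. 7, 1984.
\bibitem{svw} M. Sviridenko, J. Vondr\'ak, and J. Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \textit{Math. Oper. Res.}, vol. 42, 2017.
\bibitem{fw} M. Feldman and J. Ward, ``Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy,'' arXiv:2602.08473, 2026.
\bibitem{edmonds} J. Edmonds, ``Matroid intersection,'' \textit{Ann. Discrete Math.}, vol. 4, 1979.
\bibitem{kpv} M. Kapralov, I. Post, and J. Vondr\'ak, ``Online submodular welfare maximization: Greedy is optimal,'' in \textit{Proc. SODA}, 2013.
\bibitem{udwani} R. Udwani, ``Submodular order functions and assortment optimization,'' arXiv:2107.02743, 2021.
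\bibitem{dv} S. Dobzinski and J. Vondr\'ak, ``From query complexity to computational complexity,'' in \textit{Proc. STOC}, 2012.
\bibitem{net} S. M. Nikolakaki, A. Ene, and E. Terzi, ``An efficient framework for balancing submodularity and cost,'' in \textit{Proc. KDD}, 2021.
\bibitem{kmz} N. Korula, V. Mirrokni, and M. Zadimoghaddam, ``Online submodular welfare maximization: Greedy beats 1/2 in random order,'' in \textit{Proc. STOC}, 2015.
\bibitem{bfg} N. Buchbinder, M. Feldman, and M. Garg, ``Deterministic $(1/2+\varepsilon)$-approximation for submodular maximization over a matroid,'' in \textit{Proc. SODA}, 2019.
\bibitem{gs} V. Guruswami and M. Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \textit{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\end{thebibliography}

\end{document}
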